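# Linear inapproximability of influence-based community partition in the independent cascade model

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background/Purpose:** The Maximum $K$-Community Partition problem (MKCP) of Lu, Zhu, Li, Wu and Cheng asks for a partition of an $n$-node network into $K$ nonempty communities that keeps as much influence as possible inside them. They proved it NP-hard and proposed heuristics without guarantees. We study how good a guarantee can be in the independent cascade model.

**Methods:** We encode independent set in a ring of nearly critical layers. A good partition lets a cascade circulate and grow. A slightly worse one stops it after one round.

**Results:** Unless P = NP, no polynomial-time algorithm has ratio $cK^2/(n\ln^2(n/K))$ when $C_0n^{2/3}\ln n\le K\le n/2$, where $c$ and $C_0$ are absolute constants. When $K$ is any fixed fraction of $n$, the lower bound is $\Omega(n)$. A randomized algorithm has ratio $16K$ on all networks. The ratio improves to $O(1+K^2/n)$ on *noisy* networks, in which a constant fraction of the nodes resist all their neighbors with constant probability. The hard instances are noisy.

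**Conclusions:** Assuming NP ≠ RP, the best ratio is $\Theta(n)$ when $K$ is a fixed fraction of $n$. On noisy networks it is $K^2/n$, up to a factor $O(\ln^2(n/K))$, throughout the range above.

**Keywords:** Influence propagation; Community partition; Hardness of approximation; Branching process

## Background

### Motivation

Community-based algorithms evaluate influence inside small parts of a network, so they need a partition that destroys little of it. Lu et al. [1] turned this requirement into the MKCP problem. Given a way to evaluate influence, they solved the case $K=2$ in the linear threshold (LT) model. For general $K$ they proved NP-hardness in both the LT model and the independent cascade (IC) model, and they proposed a split heuristic and a merge heuristic.

Their reductions use weights so small that only one-hop influence matters. They remark that the problem should be harder when longer cascades count. We prove this for the IC model and measure how much harder it becomes.

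### Related work

With one-hop influence only, MKCP is the Max $k$-Uncut problem. Zhang, Wu and Xu [2] showed that this problem has the same approximability as Densest $k$-Subgraph, up to a constant factor. The latter has an $O(n^{1/4+\theta})$-approximation for every $\theta>0$ [3]. It is hard within $n^{1/(\log\log n)^{O(1)}}$ under the Exponential Time Hypothesis [4]; see [5] for recent work on constant-factor NP-hardness. For $K\le n/2$, isolating $K-1$ random nodes already keeps a quarter of the one-hop influence in expectation. One-hop reductions therefore cannot give our bounds.

The closest later work is by Ni et al., who state a $1-1/e$ guarantee for the LT model [6] and a data-dependent guarantee for the IC model [7]. Their matroid formulation allows empty communities, so these statements do not give a ratio for the problem of [1]. For hardness, both papers refer to [1]. We know of no earlier lower bound for MKCP that exploits multi-hop influence.

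Several of our tools have precedents. Placing a large audience behind one gadget is standard in hardness proofs for nonsubmodular influence maximization [8,9]. In MKCP a separate audience could be split off cheaply, so our gadget must serve as its own audience. Phase transitions have been used to prove hardness of approximate counting [10]. Benjamini, Schramm and Wilson [11] used nearly critical percolation on a cyclically layered graph to construct Boolean functions of small revealment. Lemma 4 adapts the decision-tree inequality of O'Donnell and Servedio [12], and the large-$K$ case of Theorem 3 adapts a degree heuristic of Feige, Kortsarz and Peleg [13].

### Our contribution

All results concern the IC model. The hardness results assume P ≠ NP, or NP ≠ RP for randomized algorithms.

1. For $C_0n^{2/3}\ln n\le K\le n/2$, MKCP cannot be approximated within $cK^2/(n\ln^2(n/K))$, even on noisy networks (Theorem 1). For $K=\lfloor\beta n\rfloor$ with fixed $0<\beta<1$, the bound is $\Omega(n)$ (Corollary 1).
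2. In the range of Theorem 1, there are networks in which every partition keeps only an $O((n/K^2)\ln^2(n/K))$ fraction of the total influence (Corollary 2). This needs no complexity assumption.
3. With $K$ part of the input, ratio $n^{1-\theta}$ is impossible for every fixed $\theta>0$, even on undirected networks with a single common weight (Theorem 2).
4. Randomized algorithms achieve ratio $16K$ on all networks and $O(1+K^2/n)$ on noisy networks (Theorems 3 and 4).

### Paper organization

The 'Problem description' section fixes the notation. The 'Methods' section gives the construction, the lower bounds and the algorithms. The 'Results and discussion' section compares the bounds, and the 'Conclusions' section lists what remains open.

## Problem description

We use the following notation.

1. A network is a simple directed graph $G=(V,E)$ with $n$ nodes and rational arc weights $w(i,j)\in(0,1]$. In the IC model each arc is *live* independently with probability equal to its weight [8].
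2. For $i\in X\subseteq V$, let $\sigma_X(i)$ be the expected number of other nodes that $i$ reaches by live paths inside $X$. Put $\sigma(X)=\sum_{i\in X}\sigma_X(i)$. This function is nondecreasing in $X$.
3. The *resistance* of a node $j$ is $r(j)=\prod_{(i,j)\in E}(1-w(i,j))$. It is the probability that no arc into $j$ is live.

**Definition 1** (*MKCP* [1]). For $2\le K\le n$, a *$K$-valid disjoint partition* ($K$-VDP) is a partition $\mathcal P$ of $V$ into $K$ nonempty sets, called communities. Its value is $f(\mathcal P)=\sum_{X\in\mathcal P}\sigma(X)$. MKCP asks for a $K$-VDP of maximum value, and we write OPT for that value.

Clearly $\mathrm{OPT}\le\sigma(V)\le n^2$, and each community has at most $n-K+1$ nodes. An algorithm has *ratio* $\rho$ if it outputs a $K$-VDP of expected value at least $\mathrm{OPT}/\rho$. It need not compute this value.

**Definition 2** (*Noisy network*). For $0<\varepsilon<1$, a network is *$\varepsilon$-noisy* if at least $\varepsilon n$ nodes have resistance at least $\varepsilon$.

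For example, a network is $\varepsilon$-noisy for a constant $\varepsilon$ if its weights are at most $1/2$ and sum to $O(n)$. The networks in the experiments of [1] are $0.9$-noisy.

## Methods

### A ring of nearly critical layers

Let $\alpha(H)$ be the independence number of a graph $H$. We use the following known result.

**Fact 1** [14,15]. *There is a constant $\eta\in(0,1/4]$ for which the following problem is NP-hard. Given a simple 3-regular graph $H_0$ on $h_0$ vertices and an integer $k_0\in[h_0/4,h_0]$, distinguish $\alpha(H_0)\ge k_0$ (YES) from $\alpha(H_0)\le k_0-\eta h_0$ (NO).*

Fix such an instance. Let $n\ge h_0^4$ be sufficiently large, and let

$$C_0n^{2/3}\ln n\le K\le n/2. \tag{1}$$

**Parameters.** The number of layers is $L=\lceil C_1(n/K)\ln(n/K)\rceil$. We choose the absolute constant $C_1$ so large that

$$\exp\Big(2-\frac{\eta KL}{200n}\Big)\le\frac1L\le\frac12. \tag{2}$$

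This is possible because $KL/n\ge C_1\ln(n/K)$, while $\ln L\le\ln(2C_1)+2\ln(n/K)$ and $n/K\ge2$. We then choose $C_0$ so large that (1) implies $L^3\le n/10^6$.

Let $H$ consist of $\lfloor K/(10Lh_0)\rfloor\ge1$ disjoint copies of $H_0$. Let $h$ and $k$ be the corresponding multiples of $h_0$ and $k_0$. Then $K/20\le Lh\le K/10$, and $h\ge8/\eta$ for large $n$. Put

$$N=\Big\lfloor\frac{n-K-1-L(h-k)}{2L}\Big\rfloor,\qquad \kappa=L(2N+h)-(n-K-1),\qquad B=\Big\lfloor\frac N{20L}\Big\rfloor.$$

These definitions give

$$0\le Lk-2L<\kappa\le Lk\le K-1,\qquad \frac n5\le LN\le\frac n2,\qquad B\ge\max\Big\{1040L,\ \frac{n}{200L^2}\Big\}. \tag{3}$$

They also give $N\ge 3h/2+5$.

**One layer.** A layer has $N$ *in-ports*, $N$ *out-ports*, and one *selector* for each vertex of $H$. All arcs inside a layer have weight 1.

- Each edge $x$ of $H$ has an in-port $a_x$ and an out-port $b_x$. For each endpoint $v$ of $x$, add the arcs $a_x\to v\to b_x$.
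- For distinct edges $x,y$ with a common endpoint, add the arc $a_x\to b_y$.
- Join the remaining $N-3h/2$ in-ports to the remaining out-ports by the arcs of any 5-regular bipartite graph.

An in-port and an out-port form a *linked pair* if the first reaches the second inside the layer. Each edge of $H$ meets four others. Hence each port lies in exactly five linked pairs, and a layer has $5N$ of them. Only the pairs $(a_x,b_x)$ depend on selectors.

**The network.** Take $L$ layers, indexed modulo $L$. Their nodes form the *core*. From every out-port of layer $\ell$ to every in-port of layer $\ell+1$, add a *transfer arc* of weight

$$p=\frac{1+1/L}{5N}.$$

Add two *hubs* $s$ and $t$, with the following arcs.

| Arcs | Weight |
|---|---|
| From every out-port to $s$ | $1$ |
| From $s$ to $80L$ fixed out-ports of layer $0$ | $1$ |
| From every out-port of layer $L-1$ to $t$ | $1/B$ |
| From $t$ to every in-port | $1/2$ |

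The core and the hubs have $n-K+1+\kappa$ nodes together. Add $K-1-\kappa$ isolated nodes to bring the total to $n$. There are at least $n/5$ in-ports, and each has resistance $(1-p)^N/2\ge(1-Np)/2\ge3/10$. Thus the network is $1/5$-noisy.

If $s$ reaches $t$, then $\Omega(n^2)$ pairs become connected. For this to be likely, about $B$ out-ports of the last layer must be active. One round of the ring activates only $O(L)$ of them in expectation, so the cascade has to keep growing from round to round.

A linked pair is *intact* in a set $X$ if it is joined by a path of its layer that lies wholly in $X$. Let $\Delta_\ell(X)$ be the number of linked pairs of layer $\ell$ that are not intact in $X$, and let $\Delta(X)=\sum_\ell\Delta_\ell(X)$.

**Lemma 1.** *In the YES case, some $K$-VDP has a community $X$ with $s,t\in X$ and $\Delta(X)=0$. In the NO case, every set $X$ of at most $n-K+1$ nodes has $\Delta(X)\ge\eta K/80$.*

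*Proof.* In the YES case, $\kappa\le Lk$ lets us choose $\kappa$ selectors that form an independent set of $H$ in each layer. Make these selectors and the isolated nodes into $K-1$ singletons, and let $X$ be the rest. Every edge of $H$ keeps an endpoint in every layer, so $\Delta(X)=0$.

In the NO case, suppose that $X$ omits $u_\ell$ selectors and $u'_\ell$ ports of layer $\ell$. The omitted selectors span at least $u_\ell-\alpha(H)$ edges of $H$, and each such edge $x$ destroys the pair $(a_x,b_x)$. The omitted ports destroy at least $5u'_\ell/2\ge u'_\ell$ pairs. Averaging the two bounds gives
$$\Delta_\ell(X)\ge\frac{u_\ell+u'_\ell-\alpha(H)}2.$$
The set $X$ omits at least $\kappa-2$ core nodes. By (3) and $h\ge 8/\eta$,

$$\Delta(X)\ge\frac{\kappa-2-L(k-\eta h)}2\ge\frac{\eta Lh-2L-2}2\ge\frac{\eta Lh}4\ge\frac{\eta K}{80}.\qquad\square$$

**Lemma 2.** *If $s,t\in X$ and $\Delta(X)=0$, then $\sigma(X)\ge n^2/3000$.*

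*Proof.* All ports lie in $X$. We explore part of the cascade from $s$ in breadth-first order. Generation 0 consists of the $Z_0=80L$ out-neighbors of $s$, which we call *discovered*. An in-port is *fresh* if none of its five linked out-ports has been discovered.

To process a discovered out-port $b$, make $N-5B$ tests, one after another. Each test examines a previously untested transfer arc from $b$ to a currently fresh in-port. If the arc is live, the five out-ports linked to that in-port are discovered and become children of $b$. Stop the whole exploration as soon as some layer has more than $B$ discovered out-ports. Until then each layer has at most $5B$ in-ports that are not fresh, so the next test is always possible.

No arc is tested twice. Until it stops, the exploration therefore agrees with a Galton–Watson process $(Z_j)$ with offspring law $5\cdot\mathrm{Bin}(N-5B,p)$. Generation $j$ lies in layer $j\bmod L$. The offspring mean $\mu=(1+1/L)(1-5B/N)$ satisfies

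$$1+\frac1{2L}\le\mu\le1+\frac1L,\qquad\text{and hence}\qquad \frac32\le\mu^L\le e.$$

The offspring variance is at most $5\mu$. Thus the martingale $Z_j/\mu^j$ has variance at most
$$Z_0\cdot5\mu\sum_{i\ge1}\mu^{-i-1}=\frac{5Z_0}{\mu-1}\le10LZ_0.$$
By Doob's maximal inequality, with probability at least $1-40L/Z_0=1/2$ we have

$$\tfrac12Z_0\mu^j\le Z_j\le\tfrac32Z_0\mu^j\quad\text{for all }j. \tag{4}$$

Assume (4). The process is then infinite, so the exploration stops while producing some generation $J$. Counting the discovered out-ports of layer $J\bmod L$ gives

$$B<\frac32\cdot\frac{Z_0\mu^J}{1-\mu^{-L}}\le\frac92Z_0\mu^J.$$

Since $B\ge13Z_0$, we get $\mu^J>26/9>e$, so $J>L$. One of the completed generations $J-L,\dots,J-1$ lies in layer $L-1$. Its size is at least $Z_0\mu^{J}/(2e)>B/(9e)>B/25$.

The arcs into $t$ have not been examined. Therefore $s$ reaches $t$ inside $X$ with probability at least $\frac12(1-e^{-1/25})>1/60$. This event is independent of the arcs leaving $t$. Every out-port reaches $s$, so every out-port reaches every in-port with probability at least $1/120$. Hence $\sigma(X)\ge(LN)^2/120\ge n^2/3000$. □

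**Lemma 3.** *There is an absolute constant $C_2\ge1$ with the following property. If every community $X$ of a partition $\mathcal P$ has $\Delta(X)\ge\eta K/80$, then $f(\mathcal P)\le C_2nL^2$.*

*Proof.* Fix a community $X$. All paths below are simple and lie in $X$. A *core path* is a path with no hub as an inner node. Put

$$g_\ell=p\,(5N-\Delta_\ell(X))\le\exp\Big(\frac1L-\frac{\Delta_\ell(X)}{5N}\Big).$$

A product of at most $L$ of these numbers is at most $e$. By (3), $\Delta(X)/(5N)\ge\eta KL/(200n)$. Together with $\Delta_0(X)\le5N$ and (2), this gives

$$\prod_{\ell=0}^{L-1}g_\ell\le\frac12,\qquad\prod_{\ell=1}^{L-1}g_\ell\le\frac1L. \tag{5}$$

Fix an out-port of layer $\ell$. A core path from it to an out-port that uses $j$ transfer arcs determines a sequence of $j$ intact pairs, in layers $\ell+1,\dots,\ell+j$. This sequence determines the endpoint and the $j$ distinct transfer arcs, which are all live with probability $p^j$. So the expected number of out-ports reached in this way is at most $g_{\ell+1}\cdots g_{\ell+j}$. Summing over $j$ in one residue class modulo $L$ and using (5), we obtain two bounds for live core paths.

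- (a) An out-port reaches at most $2e$ out-ports of any given layer in expectation.
- (b) An out-port of layer 0 reaches at most $2/L$ out-ports of layer $L-1$ in expectation.

To count in-ports, append one transfer arc, which multiplies the bound by at most $Np\le1$. Within its own layer, a node leads to at most two selectors and five out-ports before it uses a transfer arc. So (a) extends as follows.

- (c) Any core node reaches $O(1)$ nodes of any given layer in expectation.

In particular, $\sigma(X)=O(L|X|)$ if $X$ contains no hub.

Now suppose that $X$ contains a hub. Let $R_s$ be the set of core nodes reached from $s$ by live core paths. Let $R_t$ be the set of core nodes that reach $t$ by live core paths. Let $\mathcal E$ be the event that a live core path runs from $s$ to $t$. Each of these is empty if a hub that it needs is not in $X$. By (b), (c) and (3),

$$\mathbb E|R_s|=O(L^2),\qquad\mathbb E|R_t|=O(n/B)=O(L^2),\qquad\Pr(\mathcal E)\le80L\cdot\frac2L\cdot\frac1B=O(L^2/n).$$

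Consider a live path from a core node $i$ to a core node $j$ that visits a hub. If its first hub is $t$, then $i\in R_t$. If its last hub is $s$, then $j\in R_s$. Otherwise $\mathcal E$ occurs. At most $4n$ ordered pairs have a hub as an endpoint. Therefore

$$\sigma(X)\le O(L|X|)+n\,\mathbb E|R_s|+n\,\mathbb E|R_t|+n^2\Pr(\mathcal E)+4n=O(nL^2).$$

At most two communities contain a hub, and the others contribute $O(nL)$ in total. □

### Hardness

**Theorem 1.** *There are absolute constants $c,C_0>0$ such that the following holds. Let $K=K(n)$ be computable in time polynomial in $n$ and satisfy (1) for all large $n$. Unless P = NP, no polynomial-time algorithm for MKCP in the IC model with $K=K(n)$ has ratio*

$$\frac{cK^2}{n\ln^2(n/K)},$$

*even on $1/5$-noisy networks. The same holds for randomized algorithms unless NP = RP.*

*Proof.* Given an instance from Fact 1, build the network above with $n$ polynomial in $h_0$, and put $T=C_2nL^2$. Run the supposed algorithm. Accept if some community $X$ of its output has $\Delta(X)<\eta K/80$. This test takes polynomial time and does not evaluate $\sigma$.

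By Lemma 1, we never accept a NO instance. For a YES instance, Lemmas 1 and 2 give $\mathrm{OPT}\ge n^2/3000$. We also have
$$T\le4C_1^2C_2\,\frac{n^3\ln^2(n/K)}{K^2}.$$
For a small enough $c$, the output therefore has expected value at least $2T$. By Lemma 3, we accept whenever its value exceeds $T$.

A deterministic algorithm thus always leads to acceptance. Values are at most $n^2$, so a randomized algorithm leads to acceptance with probability at least $T/n^2\ge1/n$. Repeating it $n$ times raises this above $1/2$. □

**Corollary 1.** *For every fixed rational $\beta\in(0,1)$ there is $c_\beta>0$ such that MKCP in the IC model with $K=\lfloor\beta n\rfloor$ has no polynomial-time algorithm of ratio $c_\beta n$, under the complexity assumptions of Theorem 1.*

*Proof.* For $\beta\le1/2$, apply Theorem 1. For $\beta>1/2$, build the network for $n'=2(n-K)$ and $K'=n-K$, and add $2K-n$ isolated nodes. In the YES case the new nodes become singletons. They contribute no influence, and the bound $n-K+1=n'-K'+1$ on community sizes is unchanged. So the same proof excludes a ratio of order $n'$, and $n'=\Theta(n)$. □

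**Corollary 2.** *For all large $n$ and all $K$ satisfying (1), there is a $1/5$-noisy IC network with*
$$\mathrm{OPT}\le O\Big(\frac n{K^2}\ln^2\frac nK\Big)\,\sigma(V)\qquad\text{and}\qquad\sigma(V)=\Omega(n^2).$$

*Proof.* Let $H_0$ be the complete graph on four vertices and let $k_0=2$. This is a NO instance, so Lemmas 1 and 3 give $\mathrm{OPT}\le C_2nL^2$. Lemma 2 applies to $X=V$. □

### Hardness for undirected networks

The construction above uses directions, hubs and several weights. A nearly linear bound holds without them. We need Wilf's inequality [16]: a graph with $m$ vertices and clique number $\omega$ has largest adjacency eigenvalue at most $(1-1/\omega)m$.

**Theorem 2.** *Fix $\theta>0$ and let $K$ be part of the input. Under the complexity assumptions of Theorem 1, MKCP in the IC model has no polynomial-time algorithm of ratio $n^{1-\theta}$. This holds even when arcs come in opposite pairs and all have the same weight.*

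*Proof.* We reduce from deciding whether a graph $H$ on $h$ vertices has a clique of size $k$. We may assume $3\le k<h$ and $h\ge512$.

Replace each vertex by $W=h^{\lceil9/\theta\rceil+3}$ pairwise nonadjacent copies, and join all copies of adjacent vertices. The new graph has $n=hW$ nodes and the same clique number. Put

$$K=n-kW+1,\qquad d=(k-1)W,\qquad\delta=\frac1{2(k-1)^2},$$

and give every arc the weight $p=(1+\delta)/d$. Every community has at most $kW$ nodes.

Let $A_X$ be the adjacency matrix of the subgraph induced by $X$. Call $X$ *subcritical* if the largest eigenvalue of $pA_X$ is at most $1-\delta$. This can be tested in polynomial time. For a subcritical set, counting walks gives
$$\sigma(X)\le\sum_{j\ge1}\mathbf 1^{\mathsf T}(pA_X)^j\mathbf 1\le|X|/\delta.$$
So a partition into subcritical sets has value at most $n/\delta$.

If $H$ has no $k$-clique, then every community is subcritical by Wilf's inequality, because

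$$p\cdot\frac{k-2}{k-1}\cdot kW=(1+\delta)(1-2\delta)\le1-\delta.$$

If $H$ has a $k$-clique, let $X$ consist of the copies of its vertices, and make all other nodes singletons. The graph on $X$ is $d$-regular. Put $b=\lfloor\delta d/4\rfloor\ge\delta W/8$. Explore from any node of $X$ until more than $b$ nodes are discovered. Until then, each processed node can make $d-b$ successive tests of arcs to undiscovered nodes.

This exploration agrees with a Galton–Watson process with offspring $\xi\sim\mathrm{Bin}(d-b,p)$, whose mean lies in $[1+\delta/2,2]$. A second-order Taylor bound on its generating function at 1 shows that it survives with probability at least $2(\mathbb E\xi-1)/\mathbb E[\xi(\xi-1)]\ge\delta/4$. Hence $\mathrm{OPT}\ge kWb\delta/4\ge\delta^2W^2/32$, and

$$\frac{\mathrm{OPT}}{n/\delta}\ge\frac{\delta^3W}{32h}\ge\frac n{256h^8}\ge2n^{1-\theta}.$$

Accept if the output has a community that is not subcritical, and conclude as in Theorem 1 with $T=n/\delta$. □

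### Approximation algorithms for MKCP

We now show how close the lower bounds are to the truth. Each algorithm below returns $K-1$ singletons and one further community. None of them evaluates $\sigma$.

**Theorem 3.** *MKCP in the IC model has a randomized polynomial-time algorithm of ratio $16K$. For $K\le n/2$, its expected value is at least $\sigma(V)/(4K)$.*

*Proof.* For $K\le n/2$, isolate $K-1$ uniformly random nodes. Fix the live arcs and a source, and list the other nodes it reaches in order of distance. The $j$th of them is reached by a path with at most $j+1$ nodes. This path avoids the singletons with probability at least $\binom{n-j-1}{K-1}/\binom n{K-1}$.

This bound is nonincreasing in $j$. Its average over any initial segment of $1,\dots,n-1$ is therefore at least its average over the whole range, which is

$$\frac{\binom{n-1}K}{(n-1)\binom n{K-1}}=\frac{(n-K+1)(n-K)}{Kn(n-1)}\ge\frac1{4K}.$$

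Summing over sources and averaging over the live arcs proves the claim.

For $K>n/2$, put $m=n-K$. We may assume $m\ge1$. Let $S$ consist of $\lceil m/2\rceil$ nodes of largest weighted degree, counting both directions, and let $d(S)$ be the sum of their degrees. Extend $S$ uniformly at random to a set $X$ of $m+1$ nodes, and isolate the others. Each arc that touches $S$ lies in $X$ with probability at least $m/(2n)$. Since $\sigma(X)$ is at least the weight inside $X$, we get $\mathbb E\sigma(X)\ge m\,d(S)/(4n)$.

In any $K$-VDP, at most $2m\le4|S|$ nodes are not singletons. So the arcs inside its communities have total weight at most $2d(S)$. A node reaches at most $m$ others, and only if one of its outgoing arcs inside its community is live. Thus $\mathrm{OPT}\le2m\,d(S)$, and the ratio is at most $8n<16K$. □

A single path survives deletion at rate $\gamma$ for only about $1/\gamma$ steps. The next lemma shows that a cascade keeps a constant fraction of its first $1/\gamma^2$ nodes, provided that only nodes of constant resistance are deleted.

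**Lemma 4.** *Let $D$ be a set of nodes of resistance at least $\varepsilon$. Fix a node $i$ and an integer $m\ge1$. Delete each node of $D\setminus\{i\}$ independently with probability $\gamma\le1/2$. Let $Y$ be the minimum of $m$ and the number of other nodes that $i$ then reaches. Then*

$$\mathbb E_\gamma Y\ge e^{-2\gamma\sqrt m/\varepsilon}\,\mathbb E_0Y.$$

*Proof.* Explore from $i$ by a fixed deterministic rule. Each step tests a new arc from a discovered node to an undiscovered node. The test succeeds if the arc is live and its head is not deleted, and the head is then discovered. Only success or failure is recorded. Stop after $m$ successes or when no test is possible. The number of successes is $Y$.

Consider a test of an arc of weight $w$ into a node $j\in D$. Let $\pi$ be the product of $1-w'$ over the weights $w'$ of the arcs into $j$ tested earlier, all of which failed. Then $\pi\ge\pi(1-w)\ge\varepsilon$. By Bayes' rule, the conditional probability $q$ of success satisfies

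$$q=\frac{(1-\gamma)\pi w}{\gamma+(1-\gamma)\pi},\qquad1-q=\frac{\gamma+(1-\gamma)\pi(1-w)}{\gamma+(1-\gamma)\pi}.$$

Its derivative in $\gamma$ is $q'=-q/[(1-\gamma)(\gamma+(1-\gamma)\pi)]$. Consequently

$$\frac{(q')^2}{q(1-q)}=\frac q{(1-\gamma)^2\,[\gamma+(1-\gamma)\pi]\,[\gamma+(1-\gamma)\pi(1-w)]}\le\frac{4q}{\varepsilon^2}. \tag{6}$$

For a test into a node outside $D$, the conditional probability of success does not depend on $\gamma$.

Let $U$ be the derivative in $\gamma$ of the log-probability of the recorded sequence. Then $U$ is the sum, over the tests into $D$, of $(I-q)q'/(q(1-q))$, where $I$ indicates success. These terms are martingale differences whose conditional variances are given by (6). The expected sum of the success probabilities over all tests is $\mathbb E_\gamma Y$. Hence $\mathbb E_\gamma U^2\le4\varepsilon^{-2}\,\mathbb E_\gamma Y$.

Since $Y^2\le mY$, the Cauchy–Schwarz inequality gives

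$$\Big|\frac d{d\gamma}\mathbb E_\gamma Y\Big|=\big|\mathbb E_\gamma[YU]\big|\le\frac{2\sqrt m}\varepsilon\,\mathbb E_\gamma Y.$$

Integrating from 0 to $\gamma$ proves the lemma. □

**Theorem 4.** *For every fixed $\varepsilon\in(0,1)$, MKCP on $\varepsilon$-noisy IC networks has a randomized polynomial-time algorithm of ratio $O_\varepsilon(1+K^2/n)$. For $K\le n/2$, its expected value is $\Omega_\varepsilon(\min\{1,n/K^2\})\,\sigma(V)$.*

*Proof.* Choose $\lambda=\lambda(\varepsilon)\ge2$ so that $e^{-\lambda K/8}\le\varepsilon^4/(60\lambda^2K)$ for all $K\ge2$. If $K>\varepsilon^2n/(2\lambda)$, then $K=O_\varepsilon(K^2/n)$, and Theorem 3 gives both claims.

Otherwise, let $D$ be the set of all nodes of resistance at least $\varepsilon$. The algorithm isolates a uniformly random subset of $D$ of size $K-1$. Let $F(j)$ be the expected value of $\sigma$ after a uniformly random $j$-subset of $D$ is removed from $V$. The function $F$ is nonincreasing, and the algorithm has expected value $F(K-1)$.

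Put

$$\phi=\min\Big\{1,\frac n{K^2}\Big\}\ge\frac1K,\qquad\gamma=\frac{\lambda K}{|D|}\le\frac{\lambda K}{\varepsilon n}\le\frac\varepsilon2,\qquad m=\min\Big\{n,\Big\lfloor\frac{\varepsilon^2}{\gamma^2}\Big\rfloor\Big\}.$$

Then $m/n\ge\varepsilon^4\phi/(2\lambda^2)$.

Let $S$ contain each node of $D$ independently with probability $\gamma$. A source $i$ lies outside $S$ with probability at least $1/2$, and in Lemma 4 we have $\mathbb E_0Y\ge(m/n)\sigma_V(i)$. Applying the lemma to every source gives

$$\mathbb E\,\sigma(V\setminus S)\ge\frac1{2e^2}\cdot\frac mn\,\sigma(V)\ge\frac{\varepsilon^4\phi}{30\lambda^2}\,\sigma(V).$$

The size of $S$ has mean $\lambda K\ge2K$, so Chernoff's bound gives $\Pr(|S|<K-1)\le e^{-\lambda K/8}$. Therefore

$$\mathbb E\,\sigma(V\setminus S)=\mathbb E\,F(|S|)\le F(K-1)+\frac{\varepsilon^4\phi}{60\lambda^2}\,\sigma(V).$$

The two inequalities give $F(K-1)\ge\varepsilon^4\phi\,\sigma(V)/(60\lambda^2)$. Since $\mathrm{OPT}\le\sigma(V)$, both claims follow. □

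## Results and discussion

Table 1 collects the bounds for randomized polynomial-time algorithms. The lower bounds assume NP ≠ RP, and "noisy" means $\varepsilon$-noisy for a fixed $\varepsilon\le1/5$.

**Table 1. Approximation ratios for MKCP in the IC model**

| Networks | Number of communities | Lower bound | Upper bound |
|---|---|---|---|
| All | $K=\lfloor\beta n\rfloor$, fixed $0<\beta<1$ | $\Omega(n)$ | $O(n)$ |
| Noisy | Range (1) | $\Omega(K^2/(n\ln^2(n/K)))$ | $O(K^2/n)$ |
| All | Range (1) | $\Omega(K^2/(n\ln^2(n/K)))$ | $O(K)$ |
| Noisy | $K\le\sqrt n$ | none proved here | $O(1)$ |
| Undirected, one weight | Part of the input | $n^{1-\theta}$ | $O(n)$ |

On noisy networks with $K=\lfloor n^\tau\rfloor$ and $2/3<\tau<1$, the best ratio is thus $n^{2\tau-1+o(1)}$. Corollary 2 and Theorem 4 give an unconditional counterpart: in the worst case, an optimal partition of such a network keeps a fraction $n^{1-2\tau+o(1)}$ of the total influence.

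Suppose that the split and merge heuristics of [1] are implemented as in that paper, with polynomially many Monte Carlo runs. They are then randomized polynomial-time algorithms, so the lower bounds apply to them and to any polynomial-time refinement. For $K=\lfloor n/2\rfloor$, no such algorithm improves the worst-case ratio of isolating random nodes by more than a constant factor. For the one-hop objective, that same random choice has ratio 4. The growth from a constant ratio to a linear one is caused entirely by multi-hop influence.

These are worst-case statements about nearly critical networks. They do not conflict with the experiments in [1], where the weights into each node sum to at most $0.1$ and cascades are short.

## Conclusions

In the IC model, the NP-hardness of MKCP strengthens to inapproximability within a linear factor when $K$ is a fixed fraction of $n$, and this is optimal up to a constant. On noisy networks, the dependence on $K$ is determined up to logarithmic factors throughout range (1).

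Three questions remain open. The first is whether a constant ratio is possible on noisy networks for $K$ between $\sqrt n$ and $n^{2/3}$. The second is whether Theorem 4 holds without the noise assumption. The third is the best ratio in the LT model, to which our lower bounds do not apply.
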